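# Learning a random kinetic Ising model with mutually unconnected hidden spins from one trajectory in polynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the reconstruction of a synchronous kinetic Ising network from the history of its visible spins. The hidden spins are not coupled to one another, and the bonds are independent Gaussian or binary variables of known strength and sparsity. We prove that all the coupling matrices can be recovered to any fixed relative accuracy in polynomial time, up to relabelling and sign flips of the hidden spins, with no initial guess. This holds for every fixed coupling strength, every fixed and known ratio of hidden to visible spins, and every mean degree $d\gg\log N$. The algorithm uses one trajectory of length polynomial in $d$, started in any state independent of the couplings. The exponents depend on the accuracy, the strength and the ratio. The proof rests on a replica large-deviation bound, which shows that the network remains paramagnetic for an exponentially long time.

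## 1 Introduction

A recording of a neural or genetic network usually covers only some of its units. One would like to know whether such a recording reveals the connections of the unrecorded units, and whether they can be computed. The kinetic Ising model with parallel updates is a standard setting for this question.

For fully observed networks, accurate mean-field inversions are available [2, 3], and there are rigorous learning guarantees for Glauber dynamics [10]. For hidden spins, Dunn and Roudi [4] and Tyrcha and Hertz [5] developed mean-field versions of Expectation Maximization (EM). Bachschmid-Romano and Opper [6] calculated by the replica method how well hidden states can be inferred when the couplings are known. Battistin, Hertz, Tyrcha and Roudi [1] considered networks without hidden-to-hidden bonds and built an EM algorithm from replicas and Belief Propagation. Later work includes [7, 8, 9].

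These hidden-spin algorithms are supported by approximations and simulations. The simulations of [1] were initialised with the signs of the true couplings, so they leave open whether the network can be found from the data alone. Rigorous results for related latent-variable models use restrictions that do not apply here, such as ferromagnetic bonds [11], a known input density [12], or freely chosen queries [13].

In this paper we prove that the random networks of [1] can be learned from the data alone in polynomial time, to any fixed accuracy and at any fixed coupling strength. The hidden spins may outnumber the visible ones by any fixed factor. We assume that the parameters of the ensemble are known, that the mean degree grows faster than $\log N$, and that the initial state is independent of the couplings. For polylogarithmic degree, polylogarithmically many time steps suffice.

There are two main obstacles. First, on a long trajectory the state becomes correlated with the couplings, so finite-time dynamical mean-field theory [14] no longer applies. We prove a version of that theory which holds for all initial states simultaneously, and iterate it. Second, this controls only averages over spins. It leaves room for rare large fields, which would ruin any polynomial approximation of the hidden units. We remove their effect with a sum-of-squares relaxation in the spirit of robust moment estimation [15]. The hidden spins are then extracted from an averaged derivative [19] by tensor decomposition [20, 21].

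Section 2 defines the model, states the theorem and analyses the dynamics. Section 3 gives the learning rules and proves that they succeed. Section 4 discusses the limits of the result.

## 2 Formulation of the model

The network has $N=N_{\rm v}+N_{\rm h}$ spins, with state $X(t)=(s(t),\sigma(t))\in\{\pm1\}^N$. Only $s(t)$ is recorded. Given $X(t)$, the spins at time $t+1$ are independent, with

$$
\mathbb E[X_b(t+1)\mid X(t)]=\tanh h_b(t),\qquad h(t)=WX(t),\qquad W=\begin{pmatrix}J&K\\ L&0\end{pmatrix}. \tag{1}
$$

We write $n=N_{\rm v}$. Rows are denoted by $W_b,J_i,K_i,L_a$, and $k_a$ is the $a$th column of $K$. The symbol $|\cdot|$ is the Euclidean or Frobenius norm, $\|\cdot\|$ is the operator norm, and $Z$ is a standard normal variable.

### 2.1 Gaussian and binary bonds

We use the ensembles of [1]. The entries of $J,K,L$ are independent, and each is non-zero with probability $c$. A non-zero entry is a standard Gaussian variable, or a uniform sign, multiplied by

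$$
\sigma_J=g/\sqrt{2cN_{\rm v}},\qquad \sigma_K=g/\sqrt{2cN_{\rm h}},\qquad \sigma_L=g/\sqrt{cN_{\rm v}}
$$

respectively. Put $d=cN_{\rm v}$. The sparsity $c$ may depend on $N$.

**Theorem 1.** *Fix $g,\alpha,\varepsilon>0$. There are a constant $C_*=C_*(g,\alpha,\varepsilon)$ and a randomised algorithm with the following property. Let $N\to\infty$ with $N_{\rm h}/N_{\rm v}\to\alpha$ and $d/\log N\to\infty$, and let $X(0)$ be independent of $W$. The algorithm receives $g,c,N_{\rm h}$ and the visible spins during the first $d^{C_*}$ steps, and runs in time $N^{C_*}$. For all large $N$, with probability at least $1-\varepsilon$, its output satisfies*

$$
|\hat J-J|\le\varepsilon|J|,\qquad |\hat K\Pi^{\mathsf T}-K|\le\varepsilon|K|,\qquad |\Pi\hat L-L|\le\varepsilon|L|
$$

*for some signed permutation matrix $\Pi$.*

The matrix $\Pi$ reflects a symmetry of the model. For binary bonds, rounding each estimate to the nearest allowed value leaves at most $4\varepsilon^2$ wrong entries per true bond.

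Below, $B$ and $C$ depend only on $g$ and $\alpha$, and $C$ may change from line to line. Subscripts indicate further dependence.

**Lemma 1.** *There are $B$ and $\eta=o(1)$ such that the following event $\mathcal R$ has probability tending to one. We have $\|W\|\le B$, all entries of $W$ are at most $\eta$ in modulus, each row and column has at most $Bd$ non-zero entries, and*

$$
|L_a\cdot L_{a'}-g^2\delta_{aa'}|\le\eta,\qquad \Big|k_a\cdot k_{a'}-\frac{g^2N_{\rm v}}{2N_{\rm h}}\delta_{aa'}\Big|\le\eta,\qquad \big||K_i|^2-g^2/2\big|\le\eta .
$$

*Proof.* By Chernoff's bound, all row and column degrees in each block are $1+o(1)$ times their means. Condition on the support. Gaussian, Hoeffding and Bernstein tails with a union bound give the entry, norm and inner-product estimates, with $\eta=C\sqrt{\log N/d}$.

For independent Gaussian or sign entries with standard deviations $b_{ij}$, the expected operator norm is at most a constant times the largest row or column norm of $(b_{ij})$, plus a constant times $\max b_{ij}\sqrt{\log N}$ [22]. Here this is $O(1)$. Gaussian or Talagrand concentration makes the fluctuations of the norm $o(1)$. ∎

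### 2.2 Fluctuations over a finite time

For a function $f$ on the cube, let $\partial_bf$ be half the difference between its values at $X_b=1$ and $X_b=-1$, and set

$$
[f]=\max_X\Big(\sum_b(\partial_bf(X))^2\Big)^{1/2}.
$$

Under any product law, ${\rm Var}f\le[f]^2$ and $\Pr(|f-\mathbb Ef|>u)\le2e^{-u^2/(8[f]^2)}$ [23, Theorems 3.1 and 6.7].

We identify a product law with its mean $\mu\in[-1,1]^N$, and write $m_t(\mu)$ for the mean of $X(t)$ started from it. Deterministic initial states are included. Put $|u|_N=|u|/\sqrt N$ and $\mathcal Pf(X)=\mathbb E[f(X(1))\mid X(0)=X]$.

**Lemma 2.** *On $\mathcal R$ we have $[\mathcal Pf]\le C[f]$. For each fixed $t$ and every product initial law,*

$$
\Pr\big(|f(X(t))-\mathbb Ef(X(t))|>u\big)\le2\exp\big(-u^2/(C_t[f]^2)\big). \tag{2}
$$

*If $0\le\omega_b\le C/N$, the function $f(X)=\sum_b\omega_bm_t(X)_b^2$ has $[f]\le C_tN^{-1/2}$.*

*Proof.* Fix $X$, put $h=WX$, and let $Y$ be the next state. The variables $\xi_i=(Y_i-\tanh h_i)\cosh h_i$, $i\le N$, are independent with mean zero and variance one. Flipping $X_b$ multiplies the law of $Y$ by $R_b=\prod_i(1+a_{ib}\xi_i)$, where

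$$
a_{ib}=\cosh h_i\,[\tanh(h_i-2X_bW_{ib})-\tanh h_i]=-2X_bW_{ib}/\cosh h_i+O(W_{ib}^2).
$$

The matrix $(W_{ib}^2)$ has row and column sums at most $B^2$, so $\|a\|\le C$. The degree-$\ell$ parts of the $R_b$ have Gram matrix at most $(a^{\mathsf T}a)^{\circ\ell}/\ell!$ in the semidefinite order, where $\circ$ denotes the entrywise power. Hence the Gram matrix of the $R_b-1$ has norm at most $e^{\|a\|^2}$, and

$$
4\sum_b(\partial_b\mathcal Pf)^2=\sum_b{\rm Cov}(f(Y),R_b)^2\le C\,{\rm Var}f(Y)\le C[f]^2 .
$$

The martingale decomposition of $f(X(t))$ now gives (2).

Applying the bound to linear functions shows that the matrix of changes of $m_t(X)$ under single flips has norm at most $C_t$. Expanding the squares proves the last claim. ∎

### 2.3 Introducing replicas

For fixed vectors $u,u'$, define $\langle u,u'\rangle_b=\mathbb E_W[(W_b\cdot u)(W_b\cdot u')]$. Explicitly,

$$
\langle u,u'\rangle_b=\frac{g^2}{2}\Big(\frac{u_{\rm v}\cdot u'_{\rm v}}{N_{\rm v}}+\frac{u_{\rm h}\cdot u'_{\rm h}}{N_{\rm h}}\Big)\quad(b\text{ visible}),\qquad \langle u,u'\rangle_b=g^2\,\frac{u_{\rm v}\cdot u'_{\rm v}}{N_{\rm v}}\quad(b\text{ hidden}).
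$$

Run the dynamics for $t$ steps from a product law, and then run two conditionally independent branches for $j\ge0$ further steps. Both $t$ and $j$ are fixed. Call the final states $X,X'$ and their common mean $m$. With $W$ held fixed, set

$$
M_b=\langle m,m\rangle_b,\qquad U_b=\mathbb E\langle X-m,X'-m\rangle_b .
$$

These depend only on the type of $b$ and satisfy $0\le U_b\le g^2-M_b$. Let $\Gamma$ denote the four numbers, which range over a compact set.

Let $G_b$ be a centred Gaussian pair with variances $g^2-M_b$ and covariance $U_b$. For a Lipschitz function $\psi:\mathbb R^2\to[-1,1]$, put

$$
a_b=\mathbb E\,\psi\big(W_b\cdot(X-m),\,W_b\cdot(X'-m)\big).
$$

**Lemma 3.** *Let $Y_b(h,a,\Gamma)$ be bounded, Lipschitz in $(h,a)$, uniformly continuous in $\Gamma$, and dependent on $b$ only through its type. Uniformly over product initial laws not depending on $W$,*

$$
\log\mathbb E_W\Big[1_{\mathcal R}\,e^{\sum_bY_b(W_b\cdot m,\,a_b,\,\Gamma)}\Big]\le\sup_\Gamma\sum_b\log\mathbb E\,e^{Y_b(\sqrt{M_b}Z,\ \mathbb E\psi(G_b),\ \Gamma)}+o(N).
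$$

*Proof.* Take $r\ge2$ independent replicas of the whole experiment, with the same $W$. Let $\hat h_b$ be the replica average of $W_b\cdot X$, and let $\hat a_b$ be that of $\psi(W_b\cdot X-\hat h_b,W_b\cdot X'-\hat h_b)$. By (2), these differ from $W_b\cdot m$ and $a_b$ by $O(r^{-1/2})$ in mean.

Let $Q$ collect both types of inner product between all configurations of all replicas at all times. It takes polynomially many values. Its entries between the $2r$ final states have the following means: $g^2$ on the diagonal, $M_b+U_b$ between the branches of one replica, and $M_b$ between different replicas. Their variances are $O(1/N)$ by Lemma 2. For the two branches, this follows by conditioning on the branching state and using the last claim of that lemma.

Call $Q$ admissible if these entries are within $N^{-1/4}$ of this pattern for some parameters, and fix one such choice $\Gamma_Q$. For $W\in\mathcal R$, Markov's inequality shows that the following holds with probability at least $1/2$ over the replicas: $Q$ is admissible, $\Gamma_Q=\Gamma+o(1)$, and

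$$
\sum_b\big|Y_b(\hat h_b,\hat a_b,\Gamma_Q)-Y_b(W_b\cdot m,a_b,\Gamma)\big|\le\big(O(r^{-1/2})+o(1)\big)N .
$$

The rows of $W$ are independent. It therefore suffices to bound, for each admissible $Q$,

$$
\sum_{\mathbf X:\,Q(\mathbf X)=Q}\ \prod_b\mathbb E_{W_b}\Big[w_b(\mathbf X_b)\,e^{Y_b(\hat h_b,\hat a_b,\Gamma_Q)}\Big]. \tag{3}
$$

Here $\mathbf X$ lists all configurations, $\mathbf X_b$ lists their spins at site $b$, and $w_b$ is the product of the initial and transition probabilities of those spins.

For fixed $\mathbf X$, the bracket is a bounded Lipschitz function of finitely many fields at $b$, whose covariance is given by $Q$. Since $\sum_{b'}\mathbb E|W_{bb'}|^3=O(d^{-1/2})$, Lindeberg replacement makes these fields Gaussian, with an error $o(1)$ uniform in $\mathbf X$.

After the replacement, each factor depends only on $Q$ and $\mathbf X_b$. Drop the constraint $Q(\mathbf X)=Q$. The sum then factorises over sites, and $\sum_{\mathbf X_b}w_b=1$ for any values of the fields. Thus (3) is at most

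$$
\prod_b\Big(\mathbb E\,e^{Y_b(\hat h_b,\hat a_b,\Gamma_Q)}+o(1)\Big),
$$

where the fields are now Gaussian. Up to $o(1)$, each replica's final pair of fields is a common term $\sqrt{M_b}Z$ plus an independent copy of $G_b$, with parameters $\Gamma_Q$. Hence $(\hat h_b,\hat a_b)$ is within $O(r^{-1/2})+o(1)$ in mean of $(\sqrt{M_b}Z,\mathbb E\psi(G_b))$. Let $N\to\infty$ and then $r\to\infty$. ∎

Define

$$
\Phi_V(h)=\mathbb E\tanh(h+\sqrt VZ),\qquad \Theta(m)_b=\Phi_{g^2-\langle m,m\rangle_b}(W_b\cdot m).
$$

The map $\Theta$ is the mean-field map of Mézard and Sakellariou [3]. On $\mathcal R$ it is $C$-Lipschitz, and $\Theta(0)=0$. Let $d_{\rm BL}$ denote the bounded Lipschitz distance between laws, and put $\kappa=1-\frac14e^{-2g-2g^2}$.

**Lemma 4.** *Fix $t,k$ and $\tau,A>0$. For large $N$ and each product initial law $\mu$, the following hold on $\mathcal R$ outside a set of couplings of probability $e^{-AN}$. Here $m_t=m_t(\mu)$.*

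1. *$N^{-1}\sum_bd_{\rm BL}\big(h_b(t),\ \mathcal N(W_b\cdot m_t,\ g^2-\langle m_t,m_t\rangle_b)\big)\le\tau$.*
2. *$|m_{t+1}-\Theta(m_t)|_N\le\tau$.*
3. *$\mathbb E|m_k(X(t))-m_{t+k}|_N^2\le\kappa^k+\tau$.*

*Consequently, with probability tending to one, they hold with $\tau=o(1)$ simultaneously for all $\mu$ whose coordinates lie in a fixed finite grid.*

*Proof.* Apply Lemma 3 with $Y_b=A'|a-\mathbb E\psi(G_b)|$, for $|a|\le1$ and arbitrarily large $A'$. The right side is $o(N)$. So the site average of $|a_b-\mathbb E\psi(G_b)|$ exceeds a fixed tolerance only with superexponentially small probability.

The centred fields have bounded variances, so finitely many $\psi$ determine $d_{\rm BL}$ to any fixed tolerance. On average over sites, the centred pair of fields is therefore close in law to $G_b$. This proves (1) and (2) of the lemma.

For the third claim, let $G=\sqrt VZ$ with $V\le g^2$. We have

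$$
1-\Phi_V(h)^2\le4e^{-2|h|+2g^2},\qquad \mathbb E\,{\rm sech}^2(h+G)\ge e^{-2|h|-2g}.
$$

Hence

$$
{\rm Var}\tanh(h+G)=1-\Phi_V(h)^2-\mathbb E\,{\rm sech}^2(h+G)\le\kappa\,(1-\Phi_V(h)^2). \tag{4}
$$

Also, for a Gaussian pair with correlation $\varrho\in[0,1]$, the Hermite expansion gives

$$
{\rm Cov}\big(\tanh(h+G),\tanh(h+G')\big)\le\varrho\,{\rm Var}\tanh(h+G). \tag{5}
$$

We claim that, $j$ steps after branching, the average of ${\rm Cov}(X_b,X'_b)$ over either population is at most $\kappa^j$ times the average of ${\rm Var}X_b$, up to an arbitrarily small tolerance. This is an equality at $j=0$. If it holds at $j$, then $U_b\le\kappa^j(g^2-M_b)$ up to a small tolerance. The Gaussian approximation, (4), (5) and ${\rm Var}\tanh(h+G)\le V$ then give the claim at $j+1$. At $j=k$, the site average of the covariances is the left side of the third inequality.

The final statement follows by a union bound, since $A$ is arbitrary. ∎

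### 2.4 Persistence of the paramagnetic state

The important feature of the next lemma is that its rate does not depend on $\delta$.

**Lemma 5.** *There is $c_0=c_0(g,\alpha)>0$ with the following property. For every $\delta>0$, every sufficiently large fixed $k$, all large $N$ and each fixed state $X$,*

$$
\Pr\nolimits_W\big(\mathcal R,\ |m_k(X)|_N>\delta\big)\le e^{-c_0N}.
$$

*Proof.* Put $\lambda=\mathbb E\tanh^2(gZ)<1$ and choose $\lambda<\lambda'<\lambda''<1$. At time $t$, let $q_t=\max_bM_b/g^2$ and

$$
D_b(h)=\Phi_{g^2-M_b}(h)^2/\max(q_t,\delta^2).
$$

By (5), $\mathbb ED_b(\sqrt{M_b}Z)\le\lambda$. Moreover $0\le D_b(\sqrt{M_b}Z)\le g^2Z^2$. So there are $\theta,c'>0$, depending only on $g$, such that

$$
\mathbb E\exp\big(\theta(D_b(\sqrt{M_b}Z)-\lambda')\big)\le e^{-c'} .
$$

Apply Lemma 3 with $Y_b=\theta(D_b-\lambda')$ on one population and $Y_b=0$ on the other. Outside probability $e^{-c'\min(N_{\rm v},N_{\rm h})+o(N)}$, the population average of $\Theta(m_t)_b^2$ is at most $\lambda'\max(q_t,\delta^2)$.

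By Lemma 4, the same bound holds for $m_{t+1}$ with $\lambda''$ in place of $\lambda'$. Both $q_{t+1}$ and $|m_{t+1}|_N^2$ are convex combinations of the two population averages. Iterate over $t<k$, where $(\lambda'')^k\le\delta^2$. ∎

**Proposition 6.** *For every small $\delta>0$ there are $k\ge3$ and $c_1>0$ such that, with probability tending to one, the set $\mathcal G=\{X:|m_k(X)|_N\le\delta\}$ contains $X(0)$ and has the following properties. From any state in $\mathcal G$, the state $k$ steps later lies in $\mathcal G$ with probability at least $1-e^{-c_1N}$. From any state in $\mathcal G$, at times $t=k$ and $t=k+1$,*

$$
|m_t|_N\le C\delta,\qquad \frac1N\sum_bd_{\rm BL}\big(h_b(t),\mathcal N(0,g^2)\big)\le C\delta . \tag{6}
$$

*Proof.* Take $\delta^2\le c_0/10$. Choose $k$ so that Lemma 5 holds at accuracy $\delta/16$ and $\kappa^k\le2^{-11}\delta^2$. Then $X(0)\in\mathcal G$ with high probability. By Markov's inequality, with high probability the set

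$$
\mathcal B=\{X:|m_k(X)|_N>\delta/16\}
$$

has uniform measure at most $e^{-c_0N/2}$.

Let $\mu$ have coordinates in a fine fixed grid containing $0$ and $\pm1$, and suppose $|\mu|_N\le\delta$. Its relative entropy with respect to the uniform law is at most $|\mu|^2\le c_0N/10$. The entropy inequality gives

$$
\Pr\nolimits_\mu(\mathcal B)\le\frac{c_0N/10+\log2}{c_0N/2}<\frac14 .
$$

By the third part of Lemma 4 at $t=0$, the event $|m_k(X)-m_k(\mu)|_N>\delta/16$ also has $\mu$-probability below $1/4$. Some state avoids both events, so $|m_k(\mu)|_N\le\delta/8$.

Lemma 4 gives $m_k(\mu)=\Theta^k(\mu)+o(1)$ in the norm $|\cdot|_N$. Round an arbitrary vector towards zero onto the grid and use the Lipschitz bound for $\Theta^k$. This yields

$$
|\Theta^k(\mu)|_N\le\delta/4\qquad\text{for every }\mu\in[-1,1]^N\text{ with }|\mu|_N\le\delta .
$$

Now start from any $X\in\mathcal G$. Since $m_{2k}(X)=\Theta^k(m_k(X))+o(1)$, Lemma 4 implies

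$$
\mathbb E|m_k(X(k))|_N^2\le|m_{2k}(X)|_N^2+\kappa^k+o(1)\le\delta^2/2 .
$$

By Lemma 2, the variable $|m_k(X(k))|_N^2$ exceeds $\delta^2$ with probability at most $e^{-c_1N}$. Finally, (6) follows from the first two parts of Lemma 4 and $\|W\|\le B$. ∎

## 3 Learning rules

The algorithm has a large clipping level $A$ and a small noise level $\rho$. After choosing these we take $\delta\le\rho^2$ sufficiently small, take $k$ from Proposition 6, and choose a degree $D$ as described below. We then read $T$ consecutive blocks of $2k$ steps, where $T\ge d^8$ is a sufficiently large fixed power of $d$.

We write $o_\rho(1)$ for a quantity whose upper limit as $N\to\infty$ tends to zero with $\rho$, at fixed $A$. Fix couplings for which Lemma 1 and Proposition 6 hold. All blocks then start in $\mathcal G$, except with exponentially small probability. Every quantity below is bounded by a power of $N$, so we ignore exponentially unlikely events.

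All convex programs below have polynomial size and polynomially bounded variables. They can be solved to exponentially small error in polynomial time, and we suppress this error.

We use one standard fact about online learning [24, Theorem 2.11].

**(OL)** Consider a compact convex set of matrices with $r$ rows, each of polynomial length and $\ell^1$ norm at most $R$. In each round we choose a point of the set, and then a convex loss with partial derivatives bounded by $G$ is revealed. Follow-the-regularised-leader has total loss within $O(rRG\sqrt{T\log N})$ of that of the best fixed point. The regulariser is a multiple of the sum of the squared $\ell^{1+1/\log N}$ norms of the rows.

### 3.1 The field on a visible spin

In block $j$, let $x,y,z$ be the visible states at relative times $k+1,k+2,k+3$. Obtain $x^\circ$ from $x$ by replacing each coordinate, independently with probability $\rho$, by a uniform sign.

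Let $\mathcal F_j$ be the entire past at the start of the block. Let $\mathcal F_j^+$ also include the full states up to relative time $k$. Write

$$
\bar{\mathbb E}=\frac1T\sum_j\mathbb E[\,\cdot\mid\mathcal F_j].
$$

Define

$$
\varphi(x)=K\tanh(Lx),\qquad u=Jy+\varphi(x),\qquad V=\tfrac12g^2\,\mathbb E\,{\rm sech}^2(gZ),\qquad \Phi=\Phi_V .
$$

Let $F$ be the conditional mean of $z$ given the past up to the time of $x$, together with $x^\circ$ and $y$.

**Lemma 7.** *For large $N$, $\mathbb E[\,|F-\Phi(u)|^2\mid\mathcal F_j]\le C\delta n$.*

*Proof.* There are no hidden-to-hidden bonds. Under the conditioning that defines $F$, the hidden spins at the time of $y$ are therefore independent, with means $\tanh(L_a\cdot x)$. Lindeberg replacement gives

$$
F_i=\Phi_{V_i(x)}(u_i)+O(\eta),\qquad V_i(x)=\sum_aK_{ia}^2\,{\rm sech}^2(L_a\cdot x).
$$

A Taylor expansion as in Lemma 2 gives $[V_i]\le C(\sum_aK_{ia}^4)^{1/2}\le C\eta$. Thus ${\rm Var}(V_i\mid\mathcal F_j)=o(1)$.

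By (6) and Lemma 1, $\sum_i|\mathbb E[V_i\mid\mathcal F_j]-V|\le C\delta n$. The claim follows because $\Phi_V$ is bounded and Lipschitz in $V$. ∎

### 3.2 Removing the effect of large fields

We want features in which $\varphi$ is approximately linear. Monomials in $x$ do not suffice, because (6) allows a few fields $L_a\cdot x$ to be very large.

A *pseudo-expectation* is a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $2D$ in $\xi\in\mathbb R^n$, such that $\tilde{\mathbb E}1=1$ and $\tilde{\mathbb E}q^2\ge0$ whenever $\deg q\le D$. Let $\mathcal E$ be the set of those whose moments are at most $4^D$ in modulus. Let $\mathcal S\subset\mathcal E$ consist of those $Y$ for which

$$
(\Lambda\ell)^\ell|w|^{2\ell}-Y[(w\cdot\xi)^{2\ell}] \tag{7}
$$

is a sum of squares in $w$ for every $1\le\ell\le D$. Both sets have semidefinite descriptions of polynomial size.

Diakonikolas, Hopkins, Pensia and Tiegel [16] proved that (7) is a sum of squares for every $\ell$ when $Y$ is the expectation under a centred sub-Gaussian law. The constant $\Lambda$ is a universal multiple of the variance proxy. Given $\mathcal F_j$, the vector

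$$
\tilde x=x-\mathbb E[x\mid\mathcal F_j]\in[-2,2]^n
$$

is sub-Gaussian by (2). We may therefore choose $\Lambda$, depending on $k$ but not on $D$, so that its conditional law belongs to $\mathcal S$. The algorithm does not know $\tilde x$.

The algorithm maintains a polynomial $Q_j$ of degree at most $2D$, whose coefficients have $\ell^1$ norm at most one. In block $j$ it proceeds as follows.

1. Choose $Y_j\in\mathcal S$ maximising $Y[Q_j]$.
2. For $v\in\{\pm1\}^n$, define $\tilde{\mathbb E}_{j,v}$ by minimising $\tilde{\mathbb E}Q_j$ over $\mathcal E$ subject to $\tilde{\mathbb E}|\xi-v|^2\le10\rho n$. This is computed only for the points $v$ that are needed. Put $\tilde{\mathbb E}_j=\tilde{\mathbb E}_{j,x^\circ}$.
3. Update $Q_j$ by (OL), with loss $Q\mapsto Y_j[Q]-\tilde{\mathbb E}_jQ$.

The program in step 2 is feasible, since the point mass at $v$ satisfies it. The map $v\mapsto\tilde{\mathbb E}_{j,v}$ is $\mathcal F_j$-measurable. The procedure is an instance of Blackwell approachability [17].

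**Lemma 8.** *There are a univariate polynomial $p$ and a degree $D$, independent of $N$, such that*

$$
\mathbb E\bar{\mathbb E}\,\big|K\tilde{\mathbb E}_j\,p(L\xi)-\varphi(x)\big|^2\le C\rho n ,
$$

*where $p$ acts coordinatewise.*

*Proof.* By (6) and Chernoff's bound, $|x^\circ-\tilde x|^2\le10\rho n$ except with exponentially small probability. The point mass at $\tilde x$ is then feasible in step 2. Up to a negligible error,

$$
\mathbb E[\tilde{\mathbb E}_jQ_j\mid\mathcal F_j]\le\mathbb E[Q_j(\tilde x)\mid\mathcal F_j]\le Y_j[Q_j].
$$

Hence (OL) gives

$$
\mathbb E\max_{\|Q\|_1\le1}\frac1T\sum_j\big(\tilde{\mathbb E}_jQ-Y_j[Q]\big)\le C_D\sqrt{\log N/T}. \tag{8}
$$

Put $\Lambda'=2e\Lambda B^2$. By weighted polynomial approximation [25], there is $p$ with $(p(s)-\tanh s)^2\le\frac\rho2e^{s^2/\Lambda'}$ for all real $s$. For sufficiently large $D>\deg p$ this implies

$$
(p(s)-\tanh s)^2\le\rho R(s),\qquad R(s)=\sum_{\ell=0}^D\frac{s^{2\ell}}{(\Lambda')^\ell\,\ell!}.
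$$

Indeed, a single term of degree above $2\deg p$ suffices outside a compact interval, and on that interval the series converges uniformly.

For each real $h$, the polynomial $2(s-h)^2+2\rho R(s)-(p(s)-\tanh h)^2$ is therefore non-negative. Being univariate, it is a sum of squares. Substitute $s=L_a\cdot\xi$ and $h=L_a\cdot x$, and use Cauchy–Schwarz for $\tilde{\mathbb E}_j$:

$$
\sum_a\big(\tilde{\mathbb E}_jp(L_a\cdot\xi)-\tanh(L_a\cdot x)\big)^2\le2B^2\,\tilde{\mathbb E}_j|\xi-x|^2+2\rho\sum_a\tilde{\mathbb E}_jR(L_a\cdot\xi).
$$

The first term has mean at most $C\rho n$. For the second, (7) gives $Y_j[R(L_a\cdot\xi)]\le\sum_\ell2^{-\ell}\le2$. Since $\|L_a\|_1\le C\sqrt d$, the coefficients of $R(L_a\cdot\xi)$ have $\ell^1$ norm at most $d^{D+1}$. By (8), $\mathbb E\bar{\mathbb E}\,\tilde{\mathbb E}_jR(L_a\cdot\xi)\le3$ when $T$ is a large enough power of $d$. Multiplying by $\|K\|^2$ completes the proof. ∎

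### 3.3 Fitting the fields

The algorithm also maintains a matrix $\hat J_j$ with $\|\hat J_j\|\le B$, and a vector $q_j$ of $n$ polynomials of degree at most $D$. For each output spin, the coefficients have total $\ell^1$ norm at most $d^{D+1}$. The predicted field is

$$
\hat u=\hat J_jy+\tilde{\mathbb E}_jq_j .
$$

Let $\Psi'=\Phi$. We update $(\hat J_j,q_j)$ by (OL), using the matching loss [18] with a small penalty:

$$
\mathcal L(\hat u)=\sum_i\big[\Psi(\hat u_i)-z_i\hat u_i\big]+\rho|\hat u|^2 .
$$

Define $\hat\varphi_j(v)$ by clipping each coordinate of $\tilde{\mathbb E}_{j,v}q_j$ to $[-A,A]$, and put

$$
\Delta=\frac1n\,\bar{\mathbb E}\sum_i{\rm Var}\big(\hat\varphi_{j,i}(x^\circ)-\varphi_i(x^\circ)\mid\mathcal F_j^+\big).
$$

**Lemma 9.** *We have $\mathbb E\bar{\mathbb E}|\hat J_j-J|^2=o_\rho(1)\,n$ and $\mathbb E\Delta\le C/A^2+o_\rho(1)$.*

*Proof.* The pair $(J,Kp(L\xi))$ is feasible. By Lemma 8 its prediction $u^*$ satisfies $\mathbb E\bar{\mathbb E}[\mathcal L(u^*)-\mathcal L(u)]\le C\sqrt\rho\,n$. By (OL), the same bound holds for $\hat u$ when $T$ is a large enough power of $d$.

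Inside the expectation we may replace $z$ by $F$. After this replacement,

$$
\mathcal L(\hat u)-\mathcal L(u)\ge\sum_i\big[\Psi(\hat u_i)-\Psi(u_i)-\Phi(u_i)(\hat u_i-u_i)\big]-\frac{|F-\Phi(u)|^2}{4\rho}-|F-\Phi(u)|\,|u|-\rho|u|^2 .
$$

Since $|u|^2\le Cn$ and $\delta\le\rho^2$, Lemma 7 shows that the sum has mean at most $C\sqrt\rho\,n$.

When $|u_i|\le A'$, its $i$th term is at least $c_{A'}\min((\hat u_i-u_i)^2,1)$ for some $c_{A'}>0$. At most $Cn/A'^2$ indices have $|u_i|>A'$. As $A'$ is arbitrary,

$$
\frac1n\,\mathbb E\bar{\mathbb E}\sum_i\min\big((\hat u_i-u_i)^2,1\big)=o_\rho(1). \tag{9}
$$

Write $E=\hat J_j-J$. Condition on everything before $y$, including $x^\circ$. Then $y$ has a product law with fields $\beta$ satisfying $|\beta|^2\le Cn$, and $\hat u_i-u_i$ is $E_i\cdot y$ plus a constant.

For an independent copy $y'$, the variable $E_i\cdot(y-y')$ has bounded fourth moment. By (9) it is small in probability, on average over $i$ and $j$. Its averaged second moment is therefore small:

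$$
\mathbb E\bar{\mathbb E}\sum_{i,l}E_{il}^2\,{\rm sech}^2\beta_l=o_\rho(1)\,n .
$$

The columns with $|\beta_l|>A'$ contribute at most $Cn/A'^2$ to $|E|^2$, because $\|E\|\le2B$. This proves the first claim.

For the second, put $\nu_i=\mathbb E[E_i\cdot y\mid\mathcal F_j^+]$. By (2) with $t=2$, we have ${\rm Var}(E_i\cdot y\mid\mathcal F_j^+)\le C|E_i|^2$. Also,

$$
\tilde{\mathbb E}_jq_{j,i}=\varphi_i(x)-E_i\cdot y+(\hat u_i-u_i).
$$

By (9) and the first claim, $\hat\varphi_{j,i}(x^\circ)$ differs from the clipped value of $\varphi_i(x)-\nu_i$ by $o_\rho(1)$ in averaged mean square.

It remains to bound the effect of clipping. Since $\varphi_i=\mathcal P(K_i\cdot\sigma)$, we have $[\varphi_i]\le C$, so its fluctuations given $\mathcal F_j^+$ are uniformly sub-Gaussian. The clipping error is a 1-Lipschitz function of $\varphi_i(x)-\nu_i$, so its conditional variance is always at most $C$. That variance is at most $C/A^2$ if the conditional mean of $\varphi_i(x)-\nu_i$ lies in $[-A/2,A/2]$. This condition fails for at most $Cn/A^2$ indices.

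Finally, $\mathbb E|\varphi(x)-\varphi(x^\circ)|^2\le C\rho n$, and the constants $\nu_i$ do not affect conditional variances. ∎

### 3.4 Calculating the third-order response

Put $e_a=L_a/|L_a|$, $\bar k_a=k_a/|k_a|$ and

$$
S=\sum_a\bar k_a\otimes e_a^{\otimes3},\qquad \gamma=g^4\sqrt{\frac{N_{\rm v}}{2N_{\rm h}}}\ \mathbb E\tanh'''(gZ).
$$

Gaussian integration by parts gives $\mathbb E\tanh'''(gZ)=g^{-1}\mathbb E[Z\tanh''(gZ)]<0$, so $\gamma\ne0$.

Enlarge $B$ so that $\|\sum_ae_ae_a^{\mathsf T}\|\le B$. We use the following consequence of the Schur product theorem. For vectors $w_l$ and tensors $\theta_l$ of norm at most one,

$$
\big\|{\rm Gram}(\theta_l\otimes w_l)\big\|\le\Big\|\sum_lw_lw_l^{\mathsf T}\Big\|. \tag{10}
$$

Call the last three indices of a four-index tensor its input indices. Let $\mathcal C$ be the convex set of tensors that have operator norm at most $B$ whenever one input index is taken as the row index and the other three indices as the column index. By (10), $S\in\mathcal C$.

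Write $\partial^3$ for the array of third differences $\partial_{l_1}\partial_{l_2}\partial_{l_3}$. The algorithm computes

$$
\hat H=\frac1{\gamma T}\sum_j\partial^3\hat\varphi_j(x^\circ).
$$

It soft-thresholds every entry at level $d^{-3}$, obtaining $H'$. It then projects $H'$ onto $\mathcal C$ in Frobenius norm, obtaining $H$.

**Lemma 10.** *For every $\zeta>0$, all large $A$, all sufficiently small $\rho$ and all large $N$, we have $|H-S|^2\le\zeta n$ with probability at least $1-\zeta$.*

*Proof.* *The true response.* For distinct indices, a third difference of $\tanh(L_a\cdot v)$ equals

$$
L_{al_1}L_{al_2}L_{al_3}\big(\tanh'''(L_a\cdot v)+O(\eta)\big).
$$

Differences with repeated indices vanish, and the corresponding entries of $L_a^{\otimes3}$ have total squared norm $O(\eta^2)$.

By (6) and the bound on $|x^\circ-x|$, the numbers $\bar{\mathbb E}\tanh'''(L_a\cdot x^\circ)$ differ from $\mathbb E\tanh'''(gZ)$ by $o_\rho(1)$ in mean square over $a$. Since $|\sum_ak_a\otimes\theta_a|^2\le B^2\sum_a|\theta_a|^2$ for any tensors $\theta_a$, we obtain

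$$
\big|\gamma^{-1}\bar{\mathbb E}\,\partial^3\varphi(x^\circ)-S\big|^2=o_\rho(1)\,n. \tag{11}
$$

*The regression error.* Given $\mathcal F_j^+$, the vector $x^\circ$ has a product law. Let $\omega_l$ be the inverse variance of its $l$th coordinate. Then $\omega_l\le\min(1/\rho,\cosh^2h_l(k))$. For $f=\hat\varphi_{j,i}-\varphi_i$, Bessel's inequality for this product law reads

$$
\sum_{l_1<l_2<l_3}\frac{\big(\mathbb E[\partial_{l_1}\partial_{l_2}\partial_{l_3}f(x^\circ)\mid\mathcal F_j^+]\big)^2}{\omega_{l_1}\omega_{l_2}\omega_{l_3}}\le{\rm Var}\big(f(x^\circ)\mid\mathcal F_j^+\big). \tag{12}
$$

Let $\mathcal I$ be the set of $l$ with $\bar{\mathbb E}\,\omega_l^3>1+\mathbb E\cosh^6(gZ)$. The function $\min(1/\rho,\cosh^2h)^3$ is bounded and Lipschitz. By (6), $|\mathcal I|\le C_\rho\delta n$, and we choose $\delta$ so that this is at most $\rho^4n$.

For triples avoiding $\mathcal I$, Hölder's inequality gives $\bar{\mathbb E}\,\omega_{l_1}\omega_{l_2}\omega_{l_3}\le C$. For all triples the bound $\rho^{-3}$ holds. Apply Cauchy–Schwarz under $\bar{\mathbb E}$ and then (12). The squared norm of $\bar{\mathbb E}\,\partial^3(\hat\varphi_j-\varphi)(x^\circ)$ is at most $C\Delta n$ on entries whose input indices avoid $\mathcal I$, and at most $C\rho^{-3}\Delta n$ on the others.

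*Sampling and projection.* Put $\bar H=\gamma^{-1}\bar{\mathbb E}\,\partial^3\hat\varphi_j(x^\circ)$. The third differences are bounded by $A$. Since $T\ge d^8$, Azuma's inequality shows that all entries of $\hat H-\bar H$ are at most $d^{-3}$ in modulus with high probability. Then, entry by entry,

$$
|H'-S|\le|\bar H-S|+2d^{-3}\,1_{\{S\ne0\}} .
$$

The tensor $S$ has at most $Cnd^4$ non-zero entries, so the last term has squared norm $o(n)$.

Split $H'-S=E_1+E_2$ according to whether the input indices avoid $\mathcal I$. By (11) and the preceding bounds,

$$
|E_1|^2\le C(\Delta+o_\rho(1))\,n,\qquad |E_2|^2\le C(\rho^{-3}\Delta+1)\,n .
$$

Every input slice of $H-S$ has Frobenius norm at most $2B$. The projection inequality $|H-S|^2\le\langle H'-S,H-S\rangle$ therefore gives

$$
|H-S|^2\le|E_1|^2+C|E_2|\sqrt{|\mathcal I|}\le C\big(\Delta+\sqrt{\rho\Delta}+o_\rho(1)\big)\,n .
$$

Lemma 9 and Markov's inequality finish the proof. ∎

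### 3.5 Separating the hidden spins

We generate candidates by the random contraction method of [20, 21]. The error in $H$ may produce many false candidates, so we follow it with a convex selection step.

**Lemma 11.** *For every $\varepsilon'>0$ there are $\zeta>0$ and a randomised polynomial-time procedure with the following property. Given $H\in\mathcal C$ with $|H-S|^2\le\zeta n$, it returns $N_{\rm h}$ pairs of unit vectors. With probability $1-o(1)$, all but $\varepsilon'n$ of them lie within $\varepsilon'$ of $\pm(\bar k_a,e_a)$, for distinct indices $a$.*

*Proof.* Choose small constants $\tau$, $\varepsilon_1$ and $\zeta$, in this order. Put $E=H-S$. For $G\in\mathbb R^n\otimes\mathbb R^n$, let $H[G]$ be the matrix obtained by contracting the first two indices of $H$ with $G$. Write $H(w)=H(\cdot,w,w,w)$. Membership in $\mathcal C$ makes $H(w)$ and $E(w)$ Lipschitz on the unit ball, with constant $C$.

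Call $a$ *good* if $|E[\bar k_a\otimes e_a]|$ and $|E(e_a)|$ are both at most $\zeta^{1/4}$. By (10), all but $C\sqrt\zeta\,n$ indices are good. Lemma 1 gives

$$
\|S[\bar k_a\otimes e_a]-e_ae_a^{\mathsf T}\|=o(1),\qquad |S(e_a)-\bar k_a|=o(1).
$$

*Candidates.* Draw $G$ with independent standard Gaussian entries and record the top left singular vector of $H[G]$. For $n\times n$ matrices, a Gaussian series satisfies [26]

$$
\mathbb E\Big\|\sum_lZ_lA_l\Big\|\le C\sqrt{\log n}\ \max\Big(\Big\|\sum_lA_lA_l^{\mathsf T}\Big\|,\Big\|\sum_lA_l^{\mathsf T}A_l\Big\|\Big)^{1/2}.
$$

Since $H\in\mathcal C$, this gives $\mathbb E\|H[G]\|\le C\sqrt{\log n}$.

For good $a$, write $G=Z\,\bar k_a\otimes e_a+G'$ with $G'$ independent of $Z$. By Jensen's and Markov's inequalities, $\|H[G']\|\le C\sqrt{\log n}$ with probability at least $1/2$. Independently, $Z\ge A'\sqrt{\log n}$ with probability at least $n^{-A'^2}$. On both events,

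$$
\|H[G]/Z-e_ae_a^{\mathsf T}\|\le C/A'+\zeta^{1/4}+o(1).
$$

For a large constant $A'$, the recorded vector is then within $\varepsilon_1$ of $\pm e_a$. After $n^{A'^2+1}$ draws, every good index has such an approximant with high probability.

*Testing.* Keep only candidates with $|H(w)|\ge1-\tau$. The approximants just found survive. Call a survivor *genuine* if $|E(w)|\le\tau$, and *false* otherwise.

For a unit vector $w$, put $\alpha_a=(e_a\cdot w)^3$, so that $\sum_a|\alpha_a|\le B$. By near-orthogonality, both $|S(w)|^2$ and $|\sum_a\alpha_ae_a|^2$ equal $\sum_a\alpha_a^2+o(1)$. Hence

$$
s_4:=\sum_a(e_a\cdot w)^4=w\cdot\sum_a\alpha_ae_a\le(s_4+o(1))^{1/2},
$$

which gives $s_4\le1+o(1)$. It follows that $|S(w)|^2\le\max_a(e_a\cdot w)^2+o(1)$. A genuine candidate has $|S(w)|\ge1-2\tau$, so it lies within $r=3\sqrt\tau$ of some $\pm e_a$. From now on, distances are taken up to sign.

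*Selection.* Find non-negative weights $\pi_w$ on the survivors with maximal total mass, subject to two convex constraints. Every ball of radius $2r$ centred at a survivor must have mass at most one. Also, $\Sigma=\sum_w\pi_www^{\mathsf T}$ must satisfy

$$
{\rm tr}(\Sigma-2BI)_+\le2\varepsilon_1^2N_{\rm h},
$$

where the subscript denotes the positive part.

Unit weights on one approximant of each good $e_a$ are feasible, because $ww^{\mathsf T}\preceq2ee^{\mathsf T}+2(w-e)(w-e)^{\mathsf T}$. The optimal mass is therefore at least $N_{\rm h}-C\sqrt\zeta\,n$.

Let $P$ project onto the eigenspaces of $\Sigma$ with eigenvalues above $4B$. Then $\sum_w\pi_w|Pw|^2\le4\varepsilon_1^2N_{\rm h}$. Replacing one argument $w$ of $E(w)$ by $(I-P)w$ changes it by at most $C|Pw|$. Applying (10) to the vectors $\sqrt{\pi_w}(I-P)w$ gives

$$
\sum_w\pi_w|E(w)|^2\le C(\zeta+\varepsilon_1^2)\,n .
$$

So false candidates have total mass at most $C(\zeta+\varepsilon_1^2)n/\tau^2$. The genuine candidates near any one $e_a$ have mass at most one. Consequently, for all but $\varepsilon_2n$ indices $a$ they have mass at least $1/2$, where

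$$
\varepsilon_2=C\big(\sqrt\zeta+(\zeta+\varepsilon_1^2)/\tau^2\big).
$$

Among the survivors whose $2r$-ball has mass at least $1/2$, select a maximal $7r$-separated set. All but $\varepsilon_2n$ of the $e_a$ are within $8r$ of a selected vector, and distinct indices receive distinct vectors.

A selected vector whose ball contains a genuine candidate is within $3r$ of some $e_a$, so there are at most $N_{\rm h}$ of these. The other selected vectors have disjoint balls, each with false mass at least $1/2$. There are at most $\varepsilon_2n$ of those.

Return $(H(w)/|H(w)|,w)$ for each selected $w$, dropping or adding arbitrary pairs to reach $N_{\rm h}$. If $a$ is good and $w$ is within $8r$ of $\pm e_a$, then $H(w)=\pm\bar k_a+O(r+\zeta^{1/4})$, with the same sign. The order in which the constants were chosen makes all errors smaller than required. ∎

### 3.6 Proof of Theorem 1

Choose $\varepsilon'$ small in terms of $\varepsilon$, take $\zeta\le\varepsilon/4$ from Lemma 11, and choose $A$ and $\rho$ as in Lemma 10. Output $\hat J=T^{-1}\sum_j\hat J_j$. For each pair $(v,w)$ returned by Lemma 11, take $g\sqrt{N_{\rm v}/2N_{\rm h}}\,v$ as a column of $\hat K$ and $gw$ as the corresponding row of $\hat L$.

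By Lemma 9 and convexity, $\mathbb E|\hat J-J|^2=o_\rho(1)\,n$. By Lemmas 1, 10 and 11, with probability at least $1-\zeta-o(1)$, the squared errors in $K$ and $L$ are at most $C\varepsilon'n$ after a signed permutation. The squared norms of $J,K,L$ are all of order $n$ with high probability. Taking $\rho$ small enough and applying Markov's inequality gives the stated accuracy and probability.

The recording has $2kT\le d^{C_*}$ steps. Each block requires polynomially many convex programs of polynomial size, and the final decomposition also takes polynomial time. ∎

## 4 Discussion

For the Gaussian and binary networks of [1], with known ensemble parameters and mean degree much larger than $\log N$, one visible trajectory suffices to compute the hidden wiring to any fixed accuracy in polynomial time. The algorithm never estimates the states of the hidden spins. Its success is therefore unaffected by the convergence problems of message passing that [1] reported at strong coupling.

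The algorithm is not a practical replacement for Belief Propagation or TAP. Its exponent is large and depends on the accuracy and the coupling strength. The theorem bounds the total squared error, so a small fraction of hidden spins may be missed. It also does not establish the inverse-square-root dependence on data length seen in the simulations of [1].

Independence of the rows of $W$ is used in Lemma 3, so symmetric networks are not covered. The absence of hidden-to-hidden bonds is essential in Lemma 7, where it makes the mean hidden input an explicit function of the visible past. With such bonds, that function is replaced by the solution of a filtering problem, and the present argument does not apply.
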